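# Rank-adaptive online quantum state estimation at the optimal rate using the matrix-exponentiated gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the matrix-exponentiated gradient (MEG) method can learn a quantum state from random Pauli measurements. Youssry, Ferrie and Tomamichel proved that at most times $t$ its Frobenius error is below $t^{-\alpha}$, for $\alpha<1/4$ with noisy measurements and $\alpha<1/2$ with noise-free ones. We change only the learning rate and double both exponents. For a state of rank $r$ in dimension $d$, with $N$ shots per measurement, the squared error is at most $rd^2(1/(Nt)+1/t^2)$ up to logarithmic factors, although the algorithm is not told $r$. For $N\le t$ this matches the minimax lower bound up to such factors. We also bound the trace distance and the relative entropy. Finally, we show that the noise-free exponent is the best possible for MEG, and that the noisy rate requires both exceptional times and a non-monotone learning rate.

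## I. Introduction

Testing a quantum device usually involves reconstructing the states it prepares. The data arrive one measurement at a time, and the amount required grows exponentially with the number of qubits. It is therefore attractive to use an online estimator, which updates its estimate after each measurement and then discards the data point. It is also important to exploit structure, since many states of interest are close to low rank.

For batch estimation the benefit of low rank is well understood. With $t$ single-shot measurements of random Pauli observables, the minimax squared Frobenius error for states of rank $r$ in dimension $d$ is $rd^2/t$ for large $t$, up to logarithms [FGLE12, KX15, XK16].

The matrix-exponentiated gradient (MEG) method [TRW05] is a natural online estimator, because each of its iterates is a valid state. Youssry, Ferrie and Tomamichel [YFT19] proved its convergence for Pauli measurements, and it has since been used experimentally [RYTR23]. Their main theorem gives a squared error close to $t^{-1/2}$ at most times, with no gain for low rank.

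In this work we close the gap between that guarantee and the minimax rate. Our results are the following.

- We give one deterministic learning rate, depending only on the dimension and the number of shots, for which the unmodified MEG iterate attains the minimax rate up to logarithms. The guarantee holds for every rank, simultaneously at all times in a set of density one.
- We treat approximately low-rank states, and noisy and noise-free measurements, in a single theorem. A running average of the iterates satisfies the norm bounds at every time.
- We prove lower bounds for MEG. Noise-free convergence cannot be faster than $1/t$. With noise, the root-mean-square error cannot be $o(t^{-1/3})$ at all times, or even at most times if the learning rate is non-increasing.

*Related work:* General last-iterate bounds for stochastic mirror descent give order $t^{-1/2}$ for the excess loss [LZ24], which here means $t^{-1/4}$ in norm. Azizian et al. [AIMM21] explain why entropic methods slow down at the boundary. For optimistic mirror descent they obtain a local rate close to $t^{-1/2}$ in Bregman divergence. Our error can also be viewed as the gradient of a convex function, and averaged or regularized stochastic gradient methods make gradients small at a rate close to $t^{-1/2}$ [Bac14, FSS+19]. Such Euclidean bounds involve the total variance of the noise, which is about $d^3/N$ here. They therefore miss the target $rd^2/N$ by a factor $d/r$, exponential in the number of qubits.

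The closest guarantee for online low-rank tomography is that of Cai et al. [CJL+25]. Their method needs the rank, a good starting point, and a number of shots that grows with the accuracy. It reaches Frobenius error $\epsilon$ with $\tilde O(\mathrm{cond}(\rho)^2r^2d^2/\epsilon^2)$ copies. Ours needs none of these and, for any $N\le t$, uses $\tilde O(rd^2/\epsilon^2)$ copies. On the other hand, their updates are much cheaper and converge geometrically to the noise floor. The projection estimator of [XK16] can also be maintained online, and it attains the minimax rate when $N$ is small. Its guarantee stops improving once $N$ exceeds $d$, whereas ours improves until $N$ reaches about $t$. Online methods for basis measurements and for the logarithmic loss are studied in [BKF20] and [TCL22].

Our learning rate combines step decay, analyzed for least squares in [GKKN19], with periodic increases as in [LH17]. Obstructions to optimal last-iterate rates at all times appear for other problems in [GKKN19, JNN19]. Borrowed proof techniques are credited where they are used.

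## II. Summary of main results

We consider $m$ qubits, so $d=2^m$. In round $t$ a random Pauli operator $X_t$ is measured $N$ times, with average outcome $\hat y_t$. The value $N=\infty$ stands for noise-free measurements. Starting from $\hat\rho_1=I/d$, we apply the update of [YFT19].

> **Algorithm 1** (MEG update). Given $\hat\rho_t$, $X_t$, $\hat y_t$ and a learning rate $\eta_t$:
>
> 1. Set $H\gets\log\hat\rho_t-2\eta_t\big(\operatorname{tr}(\hat\rho_tX_t)-\hat y_t\big)X_t$.
> 2. Return $\hat\rho_{t+1}\gets e^H/\operatorname{tr}e^H$.

For $t$ uniform in $\{1,\dots,T\}$ and suitable learning rates, it is shown in [YFT19] that
$$\lim_{T\to\infty}\Pr\{\|\hat\rho_t-\rho\|_F<t^{-\alpha}\}=1 \tag{1}$$
for $\alpha<1/4$ if $N<\infty$, and for $\alpha<1/2$ if $N=\infty$.

To define our learning rate, divide time into consecutive *epochs* numbered $k=k_0,k_0+1,\dots$, where $k_0=m+7$. Epoch $k$ consists of $k^2$ *blocks* of $2^k$ rounds each. In its $j$-th block we use
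$$\eta_t=2^{-j}\theta_k,\qquad \theta_k=c\,\min\Big\{\frac1{k^3},\ \frac1k\sqrt{\frac N{2^k}}\Big\}, \tag{2}$$
where $c\le1/4$ is a small absolute constant. The estimate is never reset. Let $\mathcal T$ be the set of times that remain after removing the first $2k$ blocks of each epoch $k$.

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of the true state $\rho$. Our bounds are expressed through
$$\varepsilon_t=\frac{d\log^3(dt)}{\sqrt{Nt}}+\frac{d\log^6(dt)}{t},\qquad \tau(\varepsilon)=\sum_{i=1}^d\min\{\lambda_i,\varepsilon\}. \tag{3}$$
Theorem 1 shows that with probability at least $1-d^{-10}$, for all $t\in\mathcal T$,
$$\|\hat\rho_t-\rho\|_F^2\le C\varepsilon_t\tau(\varepsilon_t),\qquad \|\hat\rho_t-\rho\|_1\le C\tau(\varepsilon_t).$$
For a state of rank $r$ we have $\tau(\varepsilon)\le\min\{r\varepsilon,1\}$. The theorem also implies (1) for all $\alpha<1/2$ in the noisy case and all $\alpha<1$ in the noise-free case. The lower bounds are given in Section IV D.

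The factor $r$ arises as follows. Most of the noise in $\log\hat\rho_t$ acts on the subspace where $\rho$ is small. This part is large in Frobenius norm but small in operator norm. We show that after a correction of rank $r$ it changes the error only by a multiplicative factor. Only the remaining part, which has rank at most $2r$, is measured in Frobenius norm.

## III. Preliminaries

We fix the measurement model and then rewrite MEG as a stochastic gradient method. Throughout, $\|\cdot\|$ is the operator norm, $\langle A,B\rangle=\operatorname{tr}(AB)$ for Hermitian matrices, and $C$ denotes absolute constants that may change from line to line.

### A. Problem statement

The rounds are independent. The operator $X_t$ is uniform over the $d^2-1$ non-identity Pauli operators. Given $X_t$, the value $\hat y_t$ is the average of $N$ independent $\pm1$ outcomes with mean $\operatorname{tr}(\rho X_t)$. We write $\mathbb E_t$ for expectation conditional on the rounds before $t$.

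Put $\kappa=d/(d^2-1)$, so that $1/d\le\kappa\le4/(3d)$. Expanding a traceless Hermitian matrix $A$ in the Pauli basis gives
$$\mathbb E\{\operatorname{tr}(AX_t)X_t\}=\kappa A. \tag{4}$$
The loss of a state $\omega$ is $L_t(\omega)=(\operatorname{tr}(\omega X_t)-\hat y_t)^2\in[0,4]$. If $\omega$ depends only on earlier rounds, then
$$\mathbb E_tL_t(\omega)=\kappa\|\omega-\rho\|_F^2+\nu,\qquad \nu=\frac{1-\mathbb E\{\operatorname{tr}(\rho X_t)^2\}}N\le\frac1N. \tag{5}$$
We abbreviate
$$\Delta_t=\hat\rho_t-\rho,\qquad e_t=\operatorname{tr}(\hat\rho_tX_t)-\hat y_t,\qquad \ell_t=\mathbb E_te_t^2.$$
All learning rates in this paper are deterministic and lie in $[0,1/4]$.

### B. The MEG method as a stochastic gradient method

For Hermitian $G$ define
$$\sigma(G)=\frac{e^G}{\operatorname{tr}e^G},\qquad f(G)=\log\operatorname{tr}e^G-\operatorname{tr}(\rho G).$$
Then $f(G)=D(\rho\|\sigma(G))-\operatorname{tr}(\rho\log\rho)$, where $D$ is the quantum relative entropy, and $\nabla f(G)=\sigma(G)-\rho$.

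Algorithm 1 produces $\hat\rho_t=\sigma(G_t)$, where $G_1=0$ and $G_{t+1}=G_t-2\eta_te_tX_t$. By (4),
$$G_{t+1}=G_t-\gamma_t\nabla f(G_t)+\xi_t,\qquad \gamma_t=2\kappa\eta_t\le\tfrac13, \tag{6}$$
where $\xi_t=2\eta_t(\mathbb E_t\{e_tX_t\}-e_tX_t)$ is a martingale difference. Since $\|\xi_t\|\le2\eta_t(|e_t|+\mathbb E_t|e_t|)$, we have
$$\|\xi_t\|\le8\eta_t,\qquad \mathbb E_t\|\xi_t\|^2\le16\eta_t^2\ell_t. \tag{7}$$

We recall the standard formula for the derivative of the exponential. If $e^H$ is diagonal with entries $h_i$, then
$$\Big(\frac{d}{dx}e^{H+xB}\Big|_{x=0}\Big)_{ij}=B_{ij}\int_0^1h_i^{w}h_j^{1-w}\,dw, \tag{8}$$
and the integral is at most $(h_i+h_j)/2$. It follows that the second derivative of $f$ in direction $B$ lies in $[0,\|B\|_F^2]$. So $f$ is convex with 1-Lipschitz gradient, and like every such function it satisfies
$$f(B)\ge f(A)+\langle\nabla f(A),B-A\rangle+\tfrac12\|\nabla f(B)-\nabla f(A)\|_F^2. \tag{9}$$

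We also use the following inequality, which holds for every realization of the data.

**Lemma 1** ([YFT19, Lemma 2], following [TRW05]). *For every state $\omega$ and $0\le\eta_t<1/2$,*
$$\eta_te_t^2-\frac{\eta_t}{1-2\eta_t}L_t(\omega)\le D(\omega\|\hat\rho_t)-D(\omega\|\hat\rho_{t+1}).$$

## IV. Convergence analysis

We first give deterministic bounds for an interval of time in which the noise is small. We then show that the learning rate (2) produces such intervals, and combine the two to prove the main theorem. Lower bounds close the section. Auxiliary facts are collected in Appendix A.

### A. General bounds for an interval of MEG steps

Fix an eigenbasis of $\rho$. For $r\in\{0,\dots,d\}$, let $P$ project onto the first $r$ eigenvectors, and put $Q=I-P$ and $p=\operatorname{tr}(Q\rho)$. The decomposition $A-QAQ=PA+QAP$, familiar from low-rank recovery [Gro11], gives
$$\|A-QAQ\|_F\le\sqrt{2r}\,\|A\|. \tag{10}$$

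Our first lemma absorbs a perturbation supported on $Q$, whatever its Frobenius norm.

**Lemma 2.** *Let $Y$ and $W=QWQ$ be Hermitian with $\|W\|\le\mu$, and let $a\ge\max\{\|\nabla f(Y)\|_F,\|\rho Q\|_F\}$. Then there is $z\in[-\mu,\mu]$ such that*
$$\|\nabla f(Y+W+zP)\|_F\le e^{4\mu}a.$$

*Proof.* We have $W-\mu Q\le0\le W+\mu Q$, and the trace exponential is monotone. By continuity, there is $z\in[-\mu,\mu]$ such that $W'=W-zQ$ satisfies $\operatorname{tr}\exp(\log\sigma(Y)+W')=1$.

Put $\Omega_x=\exp(\log\sigma(Y)+xW')$. Since $zP=zI-zQ$, we have $\Omega_1=\sigma(Y+W+zP)$. Let $h_i$ be the eigenvalues of $\Omega_x$. Applying (8) in its eigenbasis gives
$$\Big\|\frac{d\Omega_x}{dx}\Big\|_F^2\le\sum_{i,j}\frac{h_i^2+h_j^2}2|W'_{ij}|^2=\|\Omega_xW'\|_F^2.$$
Because $W'=QW'$ and $\|W'\|\le2\mu$,
$$\Big\|\frac{d\Omega_x}{dx}\Big\|_F\le2\mu\|\Omega_xQ\|_F\le2\mu\big(\|\Omega_x-\rho\|_F+a\big).$$
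Grönwall's inequality now yields $\|\Omega_1-\rho\|_F\le(2e^{2\mu}-1)a\le e^{4\mu}a$. ∎

Next we compare MEG with its mean dynamics on an interval $[u,v)$. Let $Y_u=G_u$ and $Y_{t+1}=Y_t-\gamma_t\nabla f(Y_t)$, and define
$$M_t=\sum_{i=u}^{t-1}\xi_i,\qquad W_t=QM_tQ,\qquad U_t=G_t-Y_t-W_t.$$
Then $U_u=0$ and $U_{t+1}=V_t+\zeta_t$, where
$$V_t=U_t-\gamma_t\big(\nabla f(G_t)-\nabla f(Y_t)\big),\qquad \zeta_t=\xi_t-Q\xi_tQ.$$
As in [IHC23], we normalize by a running maximum and set $B_t=V_t/\max_{u\le i\le t}\|V_i\|_F$, with $0/0=0$. This matrix depends only on the rounds before $t$.

We call the interval **$\mu$-quiet** if, for all finite $t\in[u,v]$ and all $r$,
$$\|M_t\|\le\mu,\qquad \sum_{i=u}^{t-1}\|\xi_i\|^2\le\mu^2,\qquad \Big|\sum_{i=u}^{t-1}\langle B_i,\zeta_i\rangle\Big|\le\sqrt{2r}\,\mu. \tag{11}$$
We allow $v=\infty$. An initial segment of a $\mu$-quiet interval is again $\mu$-quiet.

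The following lemma is the central step. If MEG starts a quiet interval near a point with small gradient, it ends near another such point. The dimension does not enter the bounds.

**Lemma 3.** *Let $[u,v)$ be finite and $\mu$-quiet, with $s=\sum_{t=u}^{v-1}\gamma_t>0$. Suppose that $a\ge\|\rho Q\|_F$ and that some Hermitian $Z$ satisfies*
$$\|\nabla f(Z)\|_F^2+\|G_u-Z\|_F^2/s^2\le a^2. \tag{12}$$
*Then $\|Y_v-Y_u\|_F\le3sa$, and there is a Hermitian $Z'$ with $\|\nabla f(Z')\|_F\le e^{4\mu}a$ and*
$$\max\{\|U_v\|_F,\|G_v-Z'\|_F\}\le\mu e^\mu\Big(9\sqrt r+\sqrt{s(p+3\sqrt r\,a)}\Big). \tag{13}$$

*Proof.* Lemma 7 gives $\|\nabla f(Y_v)\|_F\le a$ and $\|Y_v-Y_u\|_F\le3sa$.

Put $q_t=\operatorname{tr}(Q\sigma(Y_t))\ge0$. Since $\nabla f$ is traceless, $q_t-p=-\operatorname{tr}(P\nabla f(Y_t))$. Hence the following sum telescopes:
$$\sum_{t=u}^{v-1}\gamma_tq_t=sp+\operatorname{tr}\big(P(Y_v-Y_u)\big)\le s(p+3\sqrt r\,a). \tag{14}$$

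Let $\Gamma_t=\nabla f(G_t)-\nabla f(Y_t)$. Convexity and (9) give
$$f(Y_t+W_t)\ge f(G_t)-\langle\nabla f(G_t),U_t\rangle,$$
$$f(G_t)\ge f(Y_t)+\langle\nabla f(Y_t),U_t+W_t\rangle+\tfrac12\|\Gamma_t\|_F^2.$$
Add these two inequalities. Then use the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$, the bound $\log x\le x-1$, and $W_t^2\le\mu^2Q$:
$$\begin{aligned}
\tfrac12\|\Gamma_t\|_F^2-\langle\Gamma_t,U_t\rangle&\le f(Y_t+W_t)-f(Y_t)-\langle\nabla f(Y_t),W_t\rangle\\
&\le\operatorname{tr}\big(\sigma(Y_t)(e^{W_t}-I-W_t)\big)\le\tfrac12e^\mu\mu^2q_t.
\end{aligned}$$
As $\gamma_t\le1$, it follows that $\|V_t\|_F^2\le\|U_t\|_F^2+e^\mu\mu^2\gamma_tq_t$. Moreover,
$$\|U_{t+1}\|_F^2=\|V_t\|_F^2+2\langle V_t,\zeta_t\rangle+\|\zeta_t\|_F^2.$$

Let $R$ be the largest of $\|V_u\|_F,\dots,\|V_{v-1}\|_F,\|U_v\|_F$. Each $V_t$ equals $B_t$ times a non-decreasing factor in $[0,R]$. Summation by parts and (11) therefore bound every partial sum of $\langle V_t,\zeta_t\rangle$ by $2\sqrt{2r}\,\mu R$. Summing the two preceding relations and using (10), (11) and (14), we obtain
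$$R^2\le e^\mu\mu^2s(p+3\sqrt r\,a)+4\sqrt{2r}\,\mu R+2r\mu^2.$$
Hence
$$R\le5\sqrt{2r}\,\mu+\mu e^{\mu/2}\sqrt{s(p+3\sqrt r\,a)}.$$

Finally, take $Z'=Y_v+W_v+zP$ from Lemma 2. Then $\|G_v-Z'\|_F=\|U_v-zP\|_F\le R+\sqrt r\,\mu$, which proves (13). ∎

### B. Bounds on the noise

In this subsection the constants $C$ do not depend on the constant $c$ in (2). We begin by reducing quietness to a bound on the expected losses.

**Lemma 4.** *Let $x\ge1$, and suppose that $\eta_t\le\mu/(64x)$ on a fixed interval. The probability that $\sum\eta_t^2\ell_t\le\mu^2/(64x)$ on this interval, while the interval is not $\mu$-quiet, is at most $5de^{-x}$.*

*Proof.* By (7), $\|\xi_t\|\le\mu/(8x)$, and on the stated event $\sum\mathbb E_t\|\xi_t\|^2\le\mu^2/(4x)$. By Lemma 9, the first condition in (11) contributes at most $2de^{-x}$ to the probability.

The third condition is trivial for $r=0$. For $r\ge1$, the scalar martingale differences $\langle B_t,\zeta_t\rangle/\sqrt{2r}$ are bounded in absolute value by $\|\xi_t\|$. So Lemma 9 gives a contribution of at most $2e^{-x}$ for each of the $d$ values of $r$.

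Lemma 8 with $\beta=1$, applied to $\|\xi_t\|^2$, gives a contribution of at most $e^{-x}$ for the second condition. ∎

We need two properties of (2). The sequence $\theta_k$ is decreasing. Also, $2^{k+1}\theta_{k+1}\ge\frac54\,2^k\theta_k$ because $k\ge8$, and therefore
$$\sum_{t\text{ in epochs }k_0,\dots,k}\eta_t\le\sum_{i=k_0}^k2^i\theta_i\le5\cdot2^k\theta_k. \tag{15}$$

The next lemma controls the noise over the entire run.

**Lemma 5.** *If $c$ is small enough, then for every $\mu\ge1$ the interval $[1,\infty)$ is $\mu$-quiet with probability at least $1-e^{-90k_0\mu}$.*

*Proof.* Put $\bar\eta_t=\theta_k$ for $t$ in epoch $k$, and let $\theta=\theta_{k_0}\le c/k_0^3$. Multiply Lemma 1 with $\omega=\rho$ by $\bar\eta_t$ and sum. Since $\bar\eta_t\ge\eta_t$ is non-increasing and $D(\rho\|\hat\rho_1)\le\log d$, we get
$$\sum_t\eta_t^2e_t^2\le\theta\log d+2\sum_t\bar\eta_t\eta_tL_t(\rho).$$
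The terms of the last sum are independent, and their means add up to at most $\sum_k2^k\theta_k^2/N\le2c^2/k_0$. The terms of both sums lie in $[0,4\theta^2]$.

Set $x=100k_0\mu$. Apply Lemma 8 to the right-hand sum with $\beta=1$ and to the left-hand sum with $\beta=1/2$. With probability at least $1-2e^{-x}$,
$$\sum_t\eta_t^2\ell_t\le C(c/k_0+\theta^2x)\le Ccx/k_0^2.$$
For small $c$ this is at most $\mu^2/(64x)$, and also $\theta\le\mu/(64x)$. By Lemma 4 the total failure probability is at most $7de^{-x}\le e^{-90k_0\mu}$. ∎

Within an epoch we need the noise to shrink in proportion to the learning rate. The bound $\ell_t\le4$ would lose the gain from taking many shots. Instead we compare MEG with its own earlier iterates, an idea from [SZ13, JNN19].

**Lemma 6.** *Let $\mathcal E_k$ be the event that, for every $j\le2k$, the $j$-th block of epoch $k$ is $2^{-j}$-quiet. If $c$ is small enough, then $\Pr\{\mathcal E_k\}\ge1-e^{-10k}$.*

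*Proof.* Denote the blocks by $\mathcal I_j$, and put $\Lambda_j=\sum_{t\in\mathcal I_j}\ell_t$ and $x=20k$.

Sum Lemma 1 with $\omega=\rho$ from time 1 to the end of $\mathcal I_1$. This gives
$$\frac{\theta_k}2\sum_{t\in\mathcal I_1}e_t^2\le\log d+2\sum_{t\le\max\mathcal I_1}\eta_tL_t(\rho).$$
By (15) and two applications of Lemma 8, except with probability $2e^{-x}$,
$$\Lambda_1\le C(2^k/N+k/\theta_k). \tag{16}$$

Now fix $j<2k$ and $u\in\mathcal I_j$. In the following sums $t$ runs from $u$ to the end of $\mathcal I_{j+1}$, with weights $w_t=2$ on $\mathcal I_j$ and $w_t=1$ on $\mathcal I_{j+1}$. Put $\beta=1/k$, so that $2\eta_t\le\beta\le1/8$. Lemma 1 with $\omega=\hat\rho_u$ gives
$$\sum w_te_t^2\le\frac1{1-\beta}\sum w_tL_t(\hat\rho_u).$$
By (5), $\mathbb E_tL_t(\hat\rho_u)=\ell_u$. Apply Lemma 8 to both sums, whose terms lie in $[0,8]$, and use $(1+\beta)/(1-\beta)^2\le1+4\beta$. Except with probability $2e^{-x}$,
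$$\sum w_t\ell_t\le(1+4\beta)\,\ell_u\sum w_t+20x/\beta.$$

Take a union bound over all $j$ and $u$. We may then choose $u$ to minimize $\ell_u$ on $\mathcal I_j$. Since $\sum w_t\le3\cdot2^k$, this yields
$$\Lambda_{j+1}-2^k\ell_u\le\sum w_t(\ell_t-\ell_u)\le12\beta\,2^k\ell_u+20x/\beta.$$
As $2^k\ell_u\le\Lambda_j$, we have $\Lambda_{j+1}\le(1+12/k)\Lambda_j+400k^2$. Together with (16) and (2), this shows that for all $j\le2k$,
$$\theta_k^2\Lambda_j\le C\big(\theta_k^22^k/N+k\theta_k+k^3\theta_k^2\big)\le Cc/k^2.$$
For small $c$, Lemma 4 therefore applies to $\mathcal I_j$ with $\mu=2^{-j}$. The total failure probability is at most $(2+4k2^k+10kd)e^{-20k}\le e^{-10k}$. ∎

### C. Convergence for noisy and noise-free measurements

We now fix $c$ so that Lemmas 5 and 6 hold, and prove the main theorem. For $t\ge2$, define the running average
$$\bar\rho_t=\frac{\sum_{u<t}\eta_u\hat\rho_u}{\sum_{u<t}\eta_u}.$$

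**Theorem 1.** *There is an absolute constant $C$ such that the following holds for every $d=2^m$, every $N\in\{1,2,\dots,\infty\}$ and every state $\rho$. Run Algorithm 1 from $I/d$ with the learning rate (2). Then there is a random variable $K$ with*
$$\mathbb EK\le C,\qquad \Pr\{K>C\}\le d^{-10},$$
*such that almost surely, for all $t\in\mathcal T$,*
$$\begin{aligned}
\|\hat\rho_t-\rho\|_F^2&\le K\varepsilon_t\,\tau(\varepsilon_t),\\
\|\hat\rho_t-\rho\|_1&\le K\tau(\varepsilon_t),\\
D(\rho\|\hat\rho_t)&\le K\tau(\varepsilon_t)\log(dt).
\end{aligned}$$
*The first two bounds also hold with $\bar\rho_t$ in place of $\hat\rho_t$, for all $t\ge2$.*

*Proof.* Let $\mu$ be the least positive integer for which $[1,\infty)$ is $\mu$-quiet. It is almost surely finite by Lemma 5.

*Step 1: choice of scale.* Fix an epoch $k$ and put
$$S=2\kappa\theta_k2^k,\qquad \epsilon=k/S,\qquad \tau=\tau(\epsilon),\qquad b=\sqrt{\epsilon\tau}.$$
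A time $t$ in this epoch satisfies $t\le2k^22^k$ and $k\le C\log(dt)$. Hence
$$d2^{-k}\le\epsilon\le\frac d{2c}\max\Big\{\frac{k^4}{2^k},\frac{k^2}{\sqrt{N2^k}}\Big\}\le C\varepsilon_t.$$
The function $\tau(\cdot)$ is non-decreasing, and $\tau(Cx)\le C\tau(x)$ for $C\ge1$. So it suffices to prove the bounds with $\epsilon$ and $k$ in place of $\varepsilon_t$ and $\log(dt)$. Since $\tau\ge\min\{\epsilon,1\}$, both $\tau$ and $b$ are at least $d2^{-k}$.

Let $r$ be the number of eigenvalues of $\rho$ greater than $\epsilon$. Then $\tau=r\epsilon+p$, and therefore
$$\sqrt r\le Sb/k,\qquad p\le Sb^2/k,\qquad \|\rho Q\|_F\le b.$$
If $s\le5S$ and $a\ge b$, the bracket in (13) thus satisfies
$$9\sqrt r+\sqrt{s(p+3\sqrt r\,a)}\le\frac{9Sa}k+\frac{\sqrt{20}\,Sa}{\sqrt k}\le\frac{8Sa}{\sqrt k}. \tag{17}$$

*Step 2: the first comparison point.* Define the state
$$\omega=(1-2^{-k})\Big(P\rho P+\frac p{d-r}Q\Big)+2^{-k}\frac Id,$$
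omitting the term with $Q$ if $r=d$. It commutes with $\rho$ and satisfies
$$\|\omega-\rho\|_F\le\|\rho Q\|_F+2^{-k}\le2b,\qquad D(\rho\|\omega)\le2^{1-k}+p\log d\le Ck\tau.$$
Its eigenvalues lie in $[4^{-k},1]$ and are constant on the range of $Q$. Subtracting a multiple of $I$ from $\log\omega$ therefore gives a matrix $Z_0=PZ_0P$ with $\sigma(Z_0)=\omega$ and
$$\|\nabla f(Z_0)\|_F\le2b,\qquad \|Z_0\|_F\le2k\sqrt r\le2Sb. \tag{18}$$

*Step 3: the Frobenius norm.* Assume that $\mathcal E_k$ holds. Let $t_1=1$, and for $j\ge2$ let $t_j$ be the first time in block $j$ of epoch $k$. The interval $[t_1,t_2)$ thus includes all earlier epochs. Let $s_j$ be the sum of $\gamma_t$ over $[t_j,t_{j+1})$. By (15), $S/2\le s_1\le5S$, while $s_j=2^{-j}S$ for $j\ge2$. These intervals are $\mu_j$-quiet, with $\mu_1=\mu$ and $\mu_j=2^{-j}$ for $2\le j\le2k$.

Define
$$a_1=5b,\qquad a_{j+1}^2=e^{8\mu_j}\big(1+256\cdot4^j\mu_j^2/k\big)a_j^2.$$
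We claim that for each $j\le2k+1$ there is a matrix $Z_{j-1}$ with
$$\|\nabla f(Z_{j-1})\|_F^2+\|G_{t_j}-Z_{j-1}\|_F^2/s_j^2\le a_j^2. \tag{19}$$
For $j=1$ this follows from (18). If it holds for some $j\le2k$, then Lemma 3 and (17) give $Z_j$ with
$$\|\nabla f(Z_j)\|_F\le e^{4\mu_j}a_j,\qquad \frac{\|G_{t_{j+1}}-Z_j\|_F}{s_{j+1}}\le\frac{16\cdot2^j\mu_je^{\mu_j}a_j}{\sqrt k}.$$
This proves (19) for $j+1$.

For $j\ge2$ the factor in the recursion is $e^{8\cdot2^{-j}}(1+256/k)$. The product of these factors over $2\le j\le2k$ is bounded by an absolute constant. Hence $a_*:=a_{2k+1}\le Ce^{5\mu}b$.

Let $t\in\mathcal T$ lie in epoch $k$. The learning rates after block $2k$ add up to at most $\theta_k2^{-k}$. So $G_t-G_{t_{2k+1}}$ has operator norm at most $2^{-k}$ and Frobenius norm at most $b$. Since $s_{2k+1}\le1$ and $\nabla f$ is 1-Lipschitz, (19) gives
$$\|\Delta_t\|_F=\|\nabla f(G_t)\|_F\le3a_*\le Ce^{5\mu}\sqrt{\epsilon\tau}.$$

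*Step 4: the trace norm.* For any state $\rho'$, the $i$-th largest eigenvalue of $\rho-\rho'$ is at most $\lambda_i$. The positive eigenvalues add up to half the trace norm. Treating the first $r$ separately gives
$$\|\rho'-\rho\|_1\le2\sqrt r\,\|\rho'-\rho\|_F+2p. \tag{20}$$
As $\sqrt r\,b\le\tau$ and $p\le\tau$, we obtain $\|\Delta_t\|_1\le Ce^{5\mu}\tau$.

*Step 5: the relative entropy.* On each of the $2k$ intervals of Step 3, write the increment of $G$ as $(Y_v-Y_u)+U_v+W_v$. On the $j$-th interval the first two terms have Frobenius norms at most $3s_ja_j$ and $s_{j+1}a_{j+1}$, and the third has operator norm at most $\mu_j$. Including $-Z_0$ and $G_t-G_{t_{2k+1}}$, we get
$$G_t-Z_0=F+W,\qquad \|F\|_F\le CSa_*,\qquad \|W\|\le\mu+2.$$
By convexity and the identity $Sb^2=k\tau$,
$$\begin{aligned}
D(\rho\|\hat\rho_t)-D(\rho\|\omega)&=f(G_t)-f(Z_0)\le\langle\Delta_t,F+W\rangle\\
&\le CSa_*^2+(\mu+2)\|\Delta_t\|_1\le Ce^{10\mu}k\tau.
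\end{aligned}$$
Together with Step 2, this is the third bound.

*Step 6: the running average.* If $2\le t\le2^{k_0}=128d$, then $\varepsilon_t\ge1/128$ and the claims are trivial. Otherwise let $t$ lie in epoch $k$, and consider the $\mu$-quiet interval $[1,t)$. It contains the first block of epoch $k$ or of epoch $k-1$, so $s=\sum_{u<t}\gamma_u$ lies in $[S/4,5S]$. By (18), Lemma 3 applies with $Z=Z_0$ and $a=9b$. Summing (6) gives
$$s(\bar\rho_t-\rho)=M_t-G_t=(M_t-W_t)-Y_t-U_t.$$
By (10), Lemma 3 and (17), the right-hand side has Frobenius norm at most $Ce^{2\mu}Sb$. This gives the Frobenius bound, and (20) gives the trace-norm bound.

*Step 7: the random constant.* If $\mathcal E_k$ fails, we use the trivial bounds $\|\Delta_t\|_F^2\le2$ and $\|\Delta_t\|_1\le2$, together with $D(\rho\|\hat\rho_t)\le\log d+2\|G_t\|\le C2^k$. Since $\epsilon,\tau\ge2^{-k}$, all the claims hold with
$$K=Ce^{10\mu}+C\sum_{k\ge k_0}4^k\,\mathbf 1\{\mathcal E_k\text{ fails}\}.$$
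Lemmas 5 and 6 bound $\mathbb EK$ by an absolute constant. They also show that, with probability at least $1-d^{-10}$, we have $\mu=1$ and every $\mathcal E_k$ holds. ∎

By the Fuchs–van de Graaf inequality, the trace-norm bound also bounds the infidelity. In the formulation of [YFT19], the theorem has the following consequence.

**Corollary 1.** *With the learning rate (2), statement (1) holds for every state, for all $\alpha<1/2$ if $N<\infty$ and for all $\alpha<1$ if $N=\infty$.*

*Proof.* On $\mathcal T$ we have $\|\Delta_t\|_F\le\sqrt{Kd}\,\varepsilon_t$, which is almost surely $o(t^{-\alpha})$. If $T$ lies in epoch $k>k_0$, then $T\ge(k-1)^22^{k-1}$, and at most $4k2^k$ times up to $T$ lie outside $\mathcal T$. So $\mathcal T$ has density one, and bounded convergence completes the proof. ∎

### D. Limits on the speed of convergence

Put $\epsilon_0=d/\sqrt{Nt}$. For $N=1$, Koltchinskii and Xia proved minimax lower bounds over states of rank at most $r$ ([KX15], restated in [XK16, Theorem 3]). Their order is $\min\{r\epsilon_0^2,\epsilon_0,1\}$ for the squared Frobenius norm, and $\min\{r\epsilon_0,1\}$ for the trace norm and the relative entropy. Theorem 1 matches all three up to logarithms.

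For completeness we record the Frobenius bound for general $N$. It follows from a standard argument, given in Appendix B.

**Theorem 2.** *Let $N<\infty$ and $1\le r\le d$. For every estimator $\tilde\rho$ based on $t$ rounds, there is a state $\rho$ of rank at most $r$ with*
$$\mathbb E\|\tilde\rho-\rho\|_F^2\ge10^{-3}\min\{r\epsilon_0^2,\epsilon_0,1\}.$$

When $N\le t$, the quantities $\varepsilon_t$ and $\epsilon_0$ agree up to logarithms. In this range the Frobenius bound of Theorem 1 is therefore optimal in $r$, $d$, $N$ and $t$, up to logarithms.

The last theorem is specific to MEG. Part (a) shows that the noise-free exponent cannot be improved. Part (b) shows that the exceptional times and the increases of the learning rate are both necessary. Its proof is also in Appendix B.

**Theorem 3.** *Run Algorithm 1 from $I/d$ with any deterministic learning rates $\eta_t\in[0,1/4]$.*

*(a) Suppose that $N=\infty$ or $\sum_t\eta_t^2<\infty$. Let $\rho=(I-|\psi\rangle\langle\psi|)/(d-1)$ for a unit vector $\psi$. Then there is $c_0>0$ such that, for every $t$,*
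$$\Pr\Big\{\|\hat\rho_t-\rho\|_F\ge\frac{c_0}{1+\sum_{u<t}\eta_u}\Big\}\ge\frac12.$$

*(b) Suppose that $N<\infty$. It is impossible that $\mathbb E\|\hat\rho_t-\rho\|_F^2=o(t^{-2/3})$ for every state $\rho$. If $\eta_t$ is non-increasing, this is impossible even along sets of times of density one.*

## V. Conclusion

With a suitable learning rate, MEG reaches the minimax accuracy of batch estimators up to logarithms when $N\le t$. It adapts to the spectrum of the state without any knowledge of it.

Several questions remain. We have not optimized the constants or the powers of the logarithms, and the constant $c$ in our proof is too conservative for direct practical use. We do not know whether the iterates also attain the optimal rate in operator norm. Finally, Theorem 3 concerns deterministic learning rates, and a data-dependent choice might remove the exceptional times.

## Appendix A: Auxiliary lemmas

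The first lemma is a discrete form of a classical estimate for gradient flows [Bré73].

**Lemma 7.** *Let $Y_{t+1}=Y_t-\gamma_t\nabla f(Y_t)$ for $u\le t<v$, with $\gamma_t\in[0,1]$ and $s=\sum\gamma_t>0$. Suppose that $\|\nabla f(Z)\|_F^2+\|Y_u-Z\|_F^2/s^2\le a^2$. Then $\|\nabla f(Y_v)\|_F\le a$ and $\|Y_v-Y_u\|_F\le3sa$.*

*Proof.* Write $g_t=\nabla f(Y_t)$. Applying (9) to $Y_t$ and $Y_{t+1}$ in both orders gives $\gamma_t\langle g_t-g_{t+1},g_t\rangle\ge\|g_t-g_{t+1}\|_F^2$. Hence $\|g_{t+1}\|_F\le\|g_t\|_F$. Inequality (9) also gives
$$f(Y_t)-f(Y_{t+1})\ge\frac{\gamma_t}2\big(\|g_t\|_F^2+\|g_{t+1}\|_F^2\big).$$
These two facts and convexity imply
$$\begin{aligned}
\|Y_t-Z\|_F^2-\|Y_{t+1}-Z\|_F^2&\ge2\gamma_t\big(f(Y_t)-f(Z)\big)-\gamma_t^2\|g_t\|_F^2\\
&\ge2\gamma_t\big(f(Y_v)-f(Z)\big)+\Big(\gamma_t^2+2\gamma_t\sum_{t<i<v}\gamma_i\Big)\|g_v\|_F^2.
\end{aligned}$$
Sum over $t$, use $f(Y_v)-f(Z)\ge\langle\nabla f(Z),Y_v-Z\rangle$, and complete the square:
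$$s^2\|g_v\|_F^2+\|Y_v-Z+s\nabla f(Z)\|_F^2\le\|Y_u-Z\|_F^2+s^2\|\nabla f(Z)\|_F^2\le s^2a^2.$$
The first claim is immediate, and the second follows by the triangle inequality. ∎

We also need two standard martingale inequalities. In both, the variable with index $t$ is determined by the first $t$ rounds.

**Lemma 8.** *Let $\chi_t\in[0,R]$, $\beta\in(0,1]$ and $x>0$. For either choice of sign, with probability at least $1-e^{-x}$, all $n$ satisfy*
$$\pm\sum_{t\le n}(\chi_t-\mathbb E_t\chi_t)\le\beta\sum_{t\le n}\mathbb E_t\chi_t+\frac{Rx}\beta.$$

*Proof.* Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\mathbb E_te^{\pm\beta\chi_t/R}\le\exp\big((\pm\beta+\beta^2)\mathbb E_t\chi_t/R\big)$. Now apply the maximal inequality for non-negative supermartingales. ∎

**Lemma 9** (Matrix Freedman inequality [Tro11]). *Let $A_t$ be Hermitian martingale differences of dimension $d'$, with $\|A_t\|\le R$. For $\mu,w>0$,*
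$$\Pr\Big\{\exists n:\ \Big\|\sum_{t\le n}A_t\Big\|\ge\mu,\ \Big\|\sum_{t\le n}\mathbb E_tA_t^2\Big\|\le w\Big\}\le2d'\exp\Big(-\frac{\mu^2/2}{w+R\mu/3}\Big).$$

## Appendix B: Additional proofs

### 1. Proof of Theorem 2

We use Assouad's method. Put $q=\min\{r,d/2,\lceil1/\epsilon_0\rceil\}$ and $w=\min\{1,q^2\epsilon_0^2\}/100$. For $\Sigma\in\{\pm1\}^{(d-q)\times q}$, define in the computational basis
$$\rho_\Sigma=AA^\dagger,\qquad A=\begin{pmatrix}\sqrt{(1-w)/q}\;I_q\\ \sqrt{w/(q(d-q))}\;\Sigma\end{pmatrix}.$$
These are states of rank $q$ with a common diagonal, so diagonal Pauli operators carry no information about $\Sigma$. Every other Pauli operator $X$ has zero diagonal, and hence $|\operatorname{tr}(\rho_\Sigma X)|\le2\sqrt w+w\le1/2$.

Flipping one sign changes one column of $A$, and each column has norm $q^{-1/2}$. The state therefore changes by at most $32w/(q^2d)$ in squared Frobenius norm. Two $\pm1$ variables with means $y,y'\in[-1/2,1/2]$ have Kullback–Leibler divergence at most $\frac43(y-y')^2$. By (4), the divergence between the two distributions of the data is at most
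$$\frac43Nt\kappa\cdot\frac{32w}{q^2d}\le\frac{57w}{q^2\epsilon_0^2}\le0.57.$$

By Pinsker's inequality, for uniform $\Sigma$ any guess of a given sign is wrong with probability at least $0.23$. Each of the $q(d-q)$ signs is the sign of an entry of $\rho_\Sigma$ with squared modulus $(1-w)w/(q^2(d-q))$. So the average risk is at least
$$\frac w{5q}=\frac1{500}\min\{1/q,\ q\epsilon_0^2\}\ge10^{-3}\min\{r\epsilon_0^2,\epsilon_0,1\}.\qquad∎$$

### 2. Proof of Theorem 3

**(a)** Write $D_t=D(\rho\|\hat\rho_t)$. Lemma 1 and (5) give
$$\mathbb ED_{t+1}+\kappa\eta_t\,\mathbb E\|\Delta_t\|_F^2\le\mathbb ED_t+4\eta_t^2/N.$$
Hence $\sup_t\mathbb ED_t$ and $\sum_t\gamma_t\mathbb E\|\Delta_t\|_F^2$ are finite. By (5) and (7), so is $\sum_t\mathbb E\|\xi_t\|^2$.

Let $q_t=\langle\psi|\hat\rho_t|\psi\rangle$, and let $\pi_t$ be the smallest eigenvalue of $\hat\rho_t$, with unit eigenvector $\phi$. Then $\pi_t\le q_t\le\|\Delta_t\|_F$, and so $\|\rho\phi\|\le2\|\Delta_t\|_F$. Consequently,
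$$0\le q_t-\pi_t\le1-|\langle\psi|\phi\rangle|^2=(d-1)^2\|\rho\phi\|^2\le4d^2\|\Delta_t\|_F^2.$$

Put $A=\rho-|\psi\rangle\langle\psi|$ and $x_t=\langle A,G_t\rangle$. By (6),
$$x_{t+1}=x_t+\tfrac d{d-1}\gamma_tq_t+\langle A,\xi_t\rangle.$$
Let $z_t=\frac d{d-1}\sum_{u<t}\gamma_u\pi_u$. The difference $x_t-z_t$ consists of an $L^2$-bounded martingale and the partial sums of an almost surely convergent series. So $R=\sup_t|x_t-z_t|$ is almost surely finite.

Since $x_t\le\lambda_{\max}(G_t)-\lambda_{\min}(G_t)$, we have $\pi_t\le e^{-x_t}$. Therefore
$$e^{z_{t+1}}\le e^{z_t}(1+4\gamma_t\pi_t)\le e^{z_t}+4\gamma_te^R.$$
Jensen's inequality now gives
$$\|\Delta_t\|_F\ge q_t\ge e^{\langle\psi|\log\hat\rho_t|\psi\rangle}=\frac{e^{-x_t-D_t}}{d-1}\ge\frac{e^{-R-D_t}}{(d-1)\big(1+4e^R\sum_{u<t}\gamma_u\big)}.$$
There is a constant, independent of $t$, that each of $R$ and $D_t$ exceeds with probability at most $1/4$. This proves (a).

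**(b)** First take $\rho=I/d$, for which $\nu=1/N$ and $\nabla f(0)=0$. Put $H_t=\min\{\|G_t\|_F^2,4d\}$ and $h_t=\mathbb EH_t$. The matrix $G_t$ is the traceless part of $\log\hat\rho_t$, which is a Lipschitz function of $\hat\rho_t$ near $I/d$. Since $H_t$ is bounded, $h_t\le C_d\,\mathbb E\|\Delta_t\|_F^2$ for a constant $C_d$.

Each step moves $G_t$ by at most $4\eta_t\sqrt d\le\sqrt d$ in Frobenius norm. If $\|G_t\|_F\le1$, no truncation occurs in $H_t$ or $H_{t+1}$, and
$$\mathbb E_tH_{t+1}=H_t-2\gamma_t\langle G_t,\nabla f(G_t)\rangle+4d\eta_t^2\ell_t\ge(1-2\gamma_t)H_t+\eta_t^2/N.$$
Otherwise $H_t\ge1$ and $H_{t+1}\ge H_t-16d\eta_t$. The two cases together give
$$h_{t+1}\ge(1-17d\eta_t)h_t+\eta_t^2/N. \tag{21}$$

Suppose that $h_t=o(t^{-2/3})$. Put $\Theta=\sum_{T\le t<2T}\eta_t$ and $\bar h=\max_{T\le t\le2T}h_t$. Summing (21) gives
$$\Theta^2/T\le\sum_{T\le t<2T}\eta_t^2\le N\bar h\,(1+17d\,\Theta).$$
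Thus $\Theta=o(T^{1/3})$, and the middle sum is $o(T^{-1/3})$. Summing over dyadic $T$, we find
$$\sum_t\eta_t^2<\infty,\qquad \sum_{u<t}\eta_u=o(t^{1/3}). \tag{22}$$

Suppose instead that $\eta_t$ is non-increasing, and that $h_t=o(t^{-2/3})$ along a set of density one. If $\eta_t$ is eventually zero, then (22) is trivial, so assume that it is always positive. The set contains infinitely many pairs of consecutive times, so (21) forces $\eta_t\to0$. By (21) we can also choose $t_0$ with $h_{t_0}>0$ and $17d\eta_{t_0}\le1$. Induction on (21) gives $h_t\ge c_1\eta_t$ for $t\ge t_0$, where $c_1=\min\{h_{t_0}/\eta_{t_0},1/(17dN)\}$. The set meets $[t/2,t]$ for all large $t$, so monotonicity gives $\eta_t=o(t^{-2/3})$. Again (22) holds.

In both cases, (22) and part (a) show that $t^{2/3}\,\mathbb E\|\hat\rho_t-\rho\|_F^2\to\infty$ for the state in part (a). So the claimed rate cannot hold for both states. ∎

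## References

[AIMM21] W. Azizian, F. Iutzeler, J. Malick and P. Mertikopoulos. The last-iterate convergence rate of optimistic mirror descent in stochastic variational inequalities. arXiv:2107.01906.

[Bac14] F. Bach. Adaptivity of averaged stochastic gradient descent to local strong convexity for logistic regression. *J. Mach. Learn. Res.* 15, 2014.

[BKF20] F. G. S. L. Brandão, R. Kueng and D. Stilck França. Fast and robust quantum state tomography from few basis measurements. arXiv:2009.08216.

[Bré73] H. Brézis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[CJL+25] J.-F. Cai, Y. Jiao, Y. Li, X. Lu, J. Z. Yang and J. You. Online quantum state tomography via stochastic gradient descent. arXiv:2507.07601.

[FGLE12] S. T. Flammia, D. Gross, Y.-K. Liu and J. Eisert. Quantum tomography via compressed sensing: error bounds, sample complexity and efficient estimators. *New J. Phys.* 14, 095022, 2012.

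[FSS+19] D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan and B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. *COLT*, 2019.

[GKKN19] R. Ge, S. M. Kakade, R. Kidambi and P. Netrapalli. The step decay schedule: a near optimal, geometrically decaying learning rate procedure for least squares. *NeurIPS*, 2019.

[Gro11] D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inf. Theory* 57, 2011.

[IHC23] M. Ivgi, O. Hinder and Y. Carmon. DoG is SGD's best friend: a parameter-free dynamic step size schedule. *ICML*, 2023.

[JNN19] P. Jain, D. Nagaraj and P. Netrapalli. Making the last iterate of SGD information theoretically optimal. arXiv:1904.12443.

[KX15] V. Koltchinskii and D. Xia. Optimal estimation of low rank density matrices. *J. Mach. Learn. Res.* 16, 2015.

[LH17] I. Loshchilov and F. Hutter. SGDR: stochastic gradient descent with warm restarts. *ICLR*, 2017.

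[LZ24] Z. Liu and Z. Zhou. Revisiting the last-iterate convergence of stochastic gradient methods. arXiv:2312.08531.

[RYTR23] M. Rambach, A. Youssry, M. Tomamichel and J. Romero. Efficient quantum state tracking in noisy environments. *Quantum Sci. Technol.* 8, 015010, 2023.

[SZ13] O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. *ICML*, 2013.

[TCL22] C.-E. Tsai, H.-C. Cheng and Y.-H. Li. Faster stochastic first-order method for maximum-likelihood quantum state tomography. arXiv:2211.12880.

[Tro11] J. A. Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.* 16, 2011.

[TRW05] K. Tsuda, G. Rätsch and M. K. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. *J. Mach. Learn. Res.* 6, 2005.

[XK16] D. Xia and V. Koltchinskii. Estimation of low rank density matrices: bounds in Schatten norms and other distances. arXiv:1604.04600.

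[YFT19] A. Youssry, C. Ferrie and M. Tomamichel. Efficient online quantum state estimation using a matrix-exponentiated gradient method. *New J. Phys.* 21, 033006, 2019. arXiv:1807.01852.
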